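# Reducing Lee–Yang ferromagnets and perturbed Ising models to matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber and Law turned the subgraphs world of the Ising model into a matching model by replacing each node with a gadget. This paper studies how far such reductions reach. When a node with $k$ chosen edges has weight $f_k$, gadgets exist for all degrees if and only if $f$ satisfies a Lee–Yang condition. In particular, for an even single-spin law with tails $O(e^{-c|s|^p})$, $p>2$, the zero field subgraphs world has such gadgets exactly when the law has the Lee–Yang property. If it does, and its zeros are efficiently computable, there is a polynomial time randomized approximation scheme for the ferromagnet on every graph with polynomially bounded nonnegative couplings and fields.

The Ising reduction is also stable. Add to a ferromagnet sufficiently weak even interactions of any sign, on sets of bounded size and overlap that are connected by couplings bounded away from 0. The result is exactly a perfect matching model of linear size.

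Finally, a positive function of five inputs is given that is windable and has the Lee–Yang property, but is not even a limit of matching gadgets. This answers a question of McQuillan in the negative.

## 1 Introduction

The canonical paths method gave Jerrum and Sinclair a fully polynomial randomized approximation scheme (fpras) for matchings [11], and later one for the ferromagnetic Ising model [12]. Huber and Law [10] explained part of this coincidence: the subgraphs world used for the Ising model is a marginal of a matching model. Related correspondences go back to Fisher [5] and to Heilmann and Lieb [8].

Two questions follow. Which other models are matching models? And is every model on which these canonical paths work one of them? The first has become more pressing now that perfect matchings in general graphs have an fpras [14, 18].

Complete answers have been known only for gadgets with few inputs. McQuillan [15] isolated the property that the canonical paths argument uses, called *windability*. He asked whether it is equivalent to having a matching gadget, and proved that it is for three inputs. Bulatov et al. [2] studied the spin interactions that these gadgets express. Cai and Liu [3] characterized the perfect matching gadgets with four inputs.

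Other work uses zeros of polynomials in place of gadgets. Wagner [22] located the zeros of subgraph models with degree weights, and a strict form of his condition yields algorithms on graphs of bounded degree [4, 7]. Newman [16] and Lieb and Sokal [13] showed that the Lee–Yang property passes from a single spin to every ferromagnet built from it.

The results here are as follows.

- A sequence of nonnegative degree weights has node gadgets for all degrees exactly when it satisfies a Lee–Yang condition (Theorem 3).
- A ferromagnet whose single-spin law has the Lee–Yang property and satisfies the tail bound (2) is approximated by matchings on a graph of size polynomial in the number of spins, the couplings, the fields and the inverse error. The zeros of the law become edge weights (Theorem 4). This gives an fpras when those zeros can be computed efficiently.
- For any fixed number of inputs, every function on even sets that is close enough to the parity function has a gadget (Theorem 5). Hence the Ising reduction survives weak local even perturbations, including frustrated and many-spin ones (Theorem 6).
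- Windability does not imply the existence of a gadget, even in the limit and even together with the Lee–Yang property (Theorem 7).

The negative results concern reductions that replace nodes by gadgets. They do not exclude reductions of other kinds.

Section 2 defines the models, and Section 3 sets up the gadgets. Sections 4, 5 and 6 contain the three reductions. Section 7 gives the counterexample, and Section 8 collects consequences.

## 2 The models

**Matchings.** Give a graph edge weights $\lambda(e)\ge0$ and node weights $\mu(v)\ge0$. A matching $M$ has weight
$$\prod_{e\in M}\lambda(e)\prod_{v\text{ not covered by }M}\mu(v),$$
and $Z_{\rm mat}$ is the sum of these weights. Taking $\mu\equiv0$ gives perfect matchings. If $\mu$ is positive, dividing $\lambda(\{u,v\})$ by $\mu(u)\mu(v)$ gives an equivalent model with $\mu\equiv1$.

**The subgraphs world.** Let $G=(V,E)$, let $E_v$ be the edges at $v$, and let $F_v$ be a nonnegative function on subsets of $E_v$. A set $x\subseteq E$ has weight
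$$w(x)=\prod_{e\in x}\lambda(e)\prod_{v\in V}F_v(x\cap E_v).\tag{1}$$
The model has *degree weights* $f_0,f_1,\dots$ if $F_v(S)=f_{\#S}$. For the Ising model these are $1,\mu,1,\mu,\dots$.

**Ferromagnets.** A *single-spin law* is an even probability measure $\nu$ on $\mathbb R$ such that
$$\int e^{c|s|^p}\,d\nu(s)<\infty\quad\text{for some }c>0\text{ and }p>2.\tag{2}$$
For couplings $J_{uv}\ge0$ and fields $h_v\ge0$, the partition function is
$$Z=\int\exp\Big(\sum_{\{u,v\}\in E}J_{uv}s_us_v+\sum_vh_vs_v\Big)\prod_vd\nu(s_v).$$
Write $\langle\cdot\rangle$ for the corresponding expectation.

The law has the *Lee–Yang property* if every zero of $\phi(z)=\int e^{zs}d\nu(s)$ is purely imaginary. Examples are the Ising spin, the uniform law on $[-1,1]$, and the $\varphi^4$ laws [21].

The subgraphs world of $\nu$ in field $h$ has degree weights $f_k=\phi^{(k)}(h)$. It comes from expanding $\prod_{\{u,v\}}(1+\lambda(\{u,v\})s_us_v)$. The exponential interaction is the limit of many parallel edges of this form.

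### 2.1 Known results on matchings

**Theorem 1** (Heilmann and Lieb [8]). *If the edge weights are nonnegative and the node weights are complex numbers with positive real part, then $Z_{\rm mat}\ne0$.*

**Theorem 2.** *(a) [11] For $\mu\equiv1$, a randomized algorithm approximates $Z_{\rm mat}$ to relative error $\eta$ in time polynomial in the input size, the largest edge weight and $1/\eta$.*

*(b) [14, 18] There is an fpras for the number of perfect matchings of an arbitrary graph.*

Standard gadgets extend (b) to nonnegative rational weights. Part (b) is used only in Corollary 2(c).

## 3 Reductions by gadgets

A *gadget* is a weighted graph with $d$ distinguished nodes, the *terminals*, labelled by $[d]=\{1,\dots,d\}$. The other nodes are *inner*. For $S\subseteq[d]$, let $F(S)$ be the total weight of the matchings whose set of covered terminals is $S$. Only inner nodes contribute node weights. The gadget is *perfect* if all its inner node weights are 0.

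A function is *realizable* if it is a positive multiple of such an $F$. It is *approximately realizable* if it is a pointwise limit of realizable functions. Gadgets express the same functions as McQuillan's matchings circuits with real weights allowed. They give reductions in the sense of [10].

**Lemma 1.** *If every $F_v$ is realizable, the model (1) is the marginal of a matching model on a set of edges in one to one correspondence with $E$.*

*Proof.* Replace each node by its gadget. For each $e\in E$, join the two terminals belonging to $e$ by a path with edge weights $1,\lambda(e),1$. Give all four nodes of this path node weight 0.

In a matching of positive weight there are two cases. Either the middle edge is used and both terminals are covered inside their gadgets, or the outer edges are used and neither terminal is. So the matchings whose middle edges form $x$ have total weight a constant times $w(x)$. ∎

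**Combining gadgets.** Encode $F$ by
$$F(z)=\sum_SF(S)z^S,\qquad z^S=\prod_{i\in S}z_i,$$
viewed in the ring $R=\mathbb R[z_1,\dots,z_d]/(z_1^2,\dots,z_d^2)$. Three operations will be used.

- *Scaling.* Multiplying the edge weights at terminal $i$ by $t\ge0$ replaces $z_i$ by $tz_i$.
- *Linking.* Join terminals of two gadgets by an edge of weight 1, and make both inner with node weight 0. Then both or neither must be covered inside their own gadgets.
- *Union.* If two gadgets share their terminals and nothing else, the function of their union is the product in $R$, since no terminal can be covered twice.

For $S\subseteq[d]$ put $y_S=\sum_{i\in S}z_i$, and put $y=y_{[d]}$. In $R$,
$$y_S^k=k!\sum_{T\subseteq S,\ \#T=k}z^T.\tag{3}$$

**Lemma 2.** *For $a,b\ge0$, the elements $y$, $e^{ay}$, $e^{by^2}$ and $1+ay_S+by_S^2$ are realizable. The last has a perfect gadget when $a=0$.*

*Proof.* For $y$, join one inner node of node weight 0 to every terminal by an edge of weight 1. For $e^{ay}=\prod_i(1+az_i)$, attach a separate inner node of node weight 1 to each terminal by an edge of weight $a$. For $e^{by^2}=\prod_{i<j}(1+2bz_iz_j)$, join each pair of terminals by an edge of weight $2b$.

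For the last element take inner nodes $r,r'$ with node weights $0,a$, joined by an edge of weight 1. Join each terminal in $S$ to $r$ with weight 1 and to $r'$ with weight $b$. Using the edge $\{r,r'\}$ contributes 1, and omitting it contributes $y_S(a+by_S)$. ∎

**Parity gadgets.** Let $\operatorname{Even}_d(S)$ be 1 if $\#S$ is even and 0 otherwise. A triangle of unit edges on three terminals realizes $\operatorname{Even}_3$. Linking triangles in a chain, as in [5], gives a perfect gadget of size $O(d)$ for $\operatorname{Even}_d$. Making one terminal inner, with node weight 0, gives a gadget for odd parity.

Parity gadgets remove node weights at the cost of one more terminal (compare [15]).

**Lemma 3.** *If $F$ is realizable on $d$ terminals, then $F^\oplus(S)=F(S\cap[d])\operatorname{Even}_{d+1}(S)$ is realizable by a perfect gadget.*

*Proof.* Let $I$ be the set of inner nodes. Add a parity gadget whose terminals are the nodes of $I$ and the new terminal $d+1$. Let it accept the sets of size congruent to $\#I$ modulo 2. Scale its terminal $v\in I$ by $\mu(v)$, and then set all node weights to 0.

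A matching of the old gadget covering the terminals $S'\subseteq[d]$ leaves a number of inner nodes congruent to $\#I+\#S'$ uncovered. The parity gadget must cover these, and in doing so restores their weights. It covers $d+1$ exactly when $\#S'$ is odd. ∎

## 4 Reduction of degree weights to matchings

Let $f_0,f_1,\dots$ be nonnegative and not all zero. Write $f^{[d]}$ for the function $S\mapsto f_{\#S}$ on $d$ terminals, and set
$$\phi(z)=\sum_{k\ge0}\frac{f_k}{k!}z^k,\qquad P_d(z)=\sum_{k=0}^d\binom dkf_kz^k.$$
By (3), $f^{[d]}$ is the element $\phi(y)$ of $R$. So a factorization of $\phi$ splits a node into the pieces of Lemma 2. The first lemma lets an infinite product be replaced by a finite one.

**Lemma 4.** *Let $Q$ be a real polynomial of degree $D$ with $Q(0)=1$. Let $T$ be a real power series with $T(0)=1$ whose coefficients of degrees $1,\dots,D$ are sufficiently small, depending on $Q$.*

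*(a) If all zeros of $Q$ have negative real part, then $QT$ agrees through degree $D$ with a finite product of factors $1+az+bz^2$, where $a,b\ge0$.*

*(b) If $Q$ is a product of distinct factors $1+bz^2$ with $b>0$, and $T$ is even, the same holds with $a=0$ in every factor.*

*Proof.* Truncate $QT$ at degree $D$. The result is a real polynomial close to $Q$. In (a) its zeros remain in the open left half plane, and conjugate zeros can be paired. In (b) it is a polynomial in $z^2$ whose zeros remain simple, real and negative. ∎

**Theorem 3.** *The following are equivalent.*

1. *Every $f^{[d]}$ is realizable.*
2. *Every $f^{[d]}$ is approximately realizable.*
3. *Every $P_d$ is identically zero or has no zero with positive real part.*
4. *There are $C>0$, an integer $m\ge0$, and $a,b,a_j,b_j\ge0$ with $\sum_j(a_j+b_j)<\infty$, such that*
$$\phi(z)=Cz^me^{az+bz^2}\prod_j(1+a_jz+b_jz^2).\tag{4}$$

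*Proof.* Clearly 1 implies 2.

*2 implies 3.* For a gadget, the polynomial $F(z)$ is $z_1\cdots z_d$ times $Z_{\rm mat}$, with node weight $1/z_i$ at terminal $i$. If the inner node weights are positive, Theorem 1 shows that $F(z)\ne0$ whenever all $\operatorname{Re}z_i>0$. By Hurwitz's theorem, a limit of such polynomials has the same property or vanishes identically. This covers zero node weights and approximately realizable functions. Now set all the $z_i$ equal.

*3 implies 4.* This step adapts the classical argument of Pólya and Schur [19]. Let $m$ be least with $f_m>0$. For $d\ge m$, pairing conjugate zeros gives
$$P_d(z/d)=C_dz^m\prod_j(1+a_{dj}z+b_{dj}z^2),\qquad a_{dj},b_{dj}\ge0.$$
The coefficients of the left side converge to those of $\phi$. The coefficients of $z^m,z^{m+1},z^{m+2}$ show that $C_d\to f_m/m!$ and that $\sum_j(a_{dj}+b_{dj})$ is bounded by a constant $K$.

Order the factors by decreasing $a_{dj}+b_{dj}$, padding with factors equal to 1. Then $a_{dj}+b_{dj}\le K/j$. Uniformly in $d$ and for bounded $z$, the product over $j>L$ is therefore
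$$\exp\Big(z\sum_{j>L}a_{dj}+z^2\sum_{j>L}b_{dj}+O(1/L)\Big).$$
Pass to a subsequence along which $a_{dj}\to a_j$ and $b_{dj}\to b_j$ for all $j$, and both sums over $j$ converge. Letting $d\to\infty$ and then $L\to\infty$ gives (4), with
$$a=\lim_d\sum_ja_{dj}-\sum_ja_j,\qquad b=\lim_d\sum_jb_{dj}-\sum_jb_j.$$
Both are nonnegative by Fatou's lemma.

*4 implies 1.* Fix $d$ and discard factors equal to 1. If the product is finite, apply Lemma 2 and take the union. Otherwise let $T_L$ be the product over $j>L$, which tends to 1 coefficientwise.

If infinitely many $a_j$ are positive, let $Q$ be the product of $d$ such factors. Then Lemma 4(a) applies to $QT_L$ for large $L$. If not, $T_L$ is even for large $L$. Since $b_j\to0$, there are $d$ distinct factors $1+b_jz^2$. Let $Q$ be their product and use Lemma 4(b).

In both cases $\phi$ agrees through degree $d$ with an expression (4) having finitely many factors. As $y^{d+1}=0$, this expression realizes $\phi(y)$. ∎

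On graphs of bounded degree, Lemma 1 now gives an exact reduction of linear size. For large degrees there are small approximate gadgets. When $N\ge d$, the polynomial $P_N(z/N)$ has a gadget with at most $2N$ inner nodes. Its degree weights are $f_k\prod_{i<k}(1-i/N)$, which lie between $(1-d^2/N)f_k$ and $f_k$ for $k\le d$.

## 5 Reduction of Lee–Yang ferromagnets to matchings

Let $\nu$ be a single-spin law and put $q=p/(p-1)<2$. By (2), $\log|\phi(z)|\le C(1+|z|^q)$ for a constant $C$. Since $\phi$ is even, Hadamard's theorem shows that the Lee–Yang property is equivalent to
$$\phi(z)=\prod_j(1+z^2/\alpha_j^2),\qquad\alpha_j>0.$$
In that case
$$\frac{\phi(z+h)}{\phi(h)}=\prod_j\Big(1+\frac{2hz+z^2}{h^2+\alpha_j^2}\Big)$$
has the form (4) for every $h\ge0$. Conversely, an even function of the form (4) has only imaginary zeros. Theorem 3 therefore gives the following.

**Corollary 1.** *The zero field subgraphs world of $\nu$ has gadgets for all degrees if and only if $\nu$ has the Lee–Yang property. It then has them in every field $h\ge0$.*

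**The graph of zeros.** The exponential interaction has a direct construction. Given a cutoff $\Lambda\ge1$, build $G_\Lambda$ as follows.

- For each $v\in V$ and each $j$ with $\alpha_j\le\Lambda$, create two nodes of node weight $h_v$, joined by an edge of weight $\alpha_j^2$. Say that they lie over $v$.
- For each $\{u,v\}\in E$, join every node over $u$ to every node over $v$ by an edge of weight $J_{uv}$.

Put $n=\#V$ and
$$Z_\Lambda=Z_{\rm mat}(G_\Lambda)\prod_{\alpha_j\le\Lambda}\alpha_j^{-2n},\qquad B=1+\max_v\Big(h_v+\sum_uJ_{uv}\Big).$$

**Theorem 4.** *Fix a single-spin law with the Lee–Yang property. For $0<\eta<1$, there is a cutoff $\Lambda$ such that*
$$(1-\eta)Z\le Z_\Lambda\le Z,$$
*and both $\Lambda$ and the size of $G_\Lambda$ are polynomial in $n$, $B$ and $1/\eta$.*

*Proof.* As in [13, 16], use the operator $\mathcal D=\sum_{\{u,v\}}J_{uv}\partial_u\partial_v$. With $\Psi(z)=\prod_v\phi(z_v)$, expanding the interaction gives $Z=(e^{\mathcal D}\Psi)(h)$. Condition (2) justifies the expansion. Let $\Psi_\Lambda$ keep only the factors with $\alpha_j\le\Lambda$.

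First, $Z_\Lambda=(e^{\mathcal D}\Psi_\Lambda)(h)$. To see this, give each node $r$ of $G_\Lambda$ its own variable, and replace each factor $\alpha_j^2+z_v^2$ by $\alpha_j^2+z_rz_{r'}$. Then $\partial_v$ becomes the sum of $\partial_r$ over the nodes lying over $v$. On polynomials of degree at most one in each variable, $e^{\mathcal D}$ acts as the product of $1+J_{uv}\partial_r\partial_{r''}$ over the edges $\{r,r''\}$ of the second kind. Expanding both products lists each matching once, with its weight.

Next let $\tau=\sum_{\alpha_j>\Lambda}\alpha_j^{-2}$. Coefficient by coefficient,
$$0\le\Psi-\Psi_\Lambda\le\tau\sum_vz_v^2\Psi.$$
Applying $e^{\mathcal D}$ and evaluating at $h$ preserves these inequalities. The identity
$$e^{\mathcal D}z_v^2=\Big(z_v+\sum_uJ_{uv}\partial_u\Big)^2e^{\mathcal D}$$
holds on polynomials, and on $\Psi$ by monotone convergence. Hence
$$0\le1-\frac{Z_\Lambda}Z\le\tau\sum_v\Big\langle\Big(h_v+\sum_uJ_{uv}s_u\Big)^2\Big\rangle.\tag{5}$$

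The exponent defining $Z$ is at most $B\sum_v(1+s_v^2)$, and $Z\ge1$. So Jensen's inequality and (2) give
$$\Big\langle\sum_vs_v^2\Big\rangle\le n\log\int e^{(B+1)(1+s^2)}d\nu(s)=O\big(nB^{p/(p-2)}\big).\tag{6}$$
Thus the sum in (5) is polynomial in $n$ and $B$.

Finally, Jensen's formula shows that $O(\Lambda^q)$ of the $\alpha_j$ are at most $\Lambda$. Summing over dyadic ranges gives $\tau=O(\Lambda^{q-2})$. Since $q<2$, a polynomially large $\Lambda$ suffices. ∎

## 6 Reduction of perturbed Ising models to perfect matchings

The gadget in [10] is found by solving four equations in four unknowns. A general function on the even subsets of $[d]$ imposes $2^{d-1}$ equations, and the unknowns must stay nonnegative.

The construction below adds one weak factor for each nonempty even set, which supplies the unknowns. When these factors have equal weights their product is symmetric. Its effect can then be cancelled by moving the zeros of $\cosh$.

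**Theorem 5.** *For every $d$ there is $\delta_d>0$ with the following property. If $F$ vanishes on odd sets and $|F(S)-1|\le\delta_d$ on even sets, then $F$ is realizable by a perfect gadget whose graph depends only on $d$.*

*Proof.* For positive numbers $t_S$ indexed by the nonempty even sets, put
$$H_t=\prod_S(1+t_Sy_S^2).$$
This has a perfect gadget by Lemma 2. When every $t_S$ equals $\theta$, it is symmetric in the terminals. By (3) it then equals $\beta_\theta(y)$ for an even polynomial $\beta_\theta$ of degree at most $d$. Here $\beta_\theta(0)=1$, and $\beta_\theta\to1$ as $\theta\to0$.

In $R$, $\operatorname{Even}_d=\cosh y$. Also
$$\cosh z=\prod_{j\ge1}\Big(1+\frac{z^2}{\pi^2(j-1/2)^2}\Big).$$
Let $Q$ be the product of the first $d$ factors, and $T_L$ the product over $j>L$. Fix $L$ large and $\theta>0$ small, and apply Lemma 4(b) to $Q$ and $T_L/\beta_\theta$. This gives a finite product $C(y)$ of factors $1+by^2$, with $b\ge0$, such that
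$$\operatorname{Even}_d=C(y)\,\beta_\theta(y).$$

It remains to solve $F=F(\emptyset)\,C(y)H_t$. Elements of $R$ with constant term 1 have inverses and logarithms, given by finite series. For $\#T=2k$, let $\ell_T$ be the coefficient of $z^T$ in $\log\big(F/(F(\emptyset)C(y))\big)$. By (3), the equation is equivalent to
$$\sum_{S\supseteq T}t_S^{\,k}=\frac{(-1)^{k-1}k}{(2k)!}\,\ell_T\qquad\text{for all nonempty even }T.\tag{7}$$

Take the sets $T$ in decreasing order of size. Each equation determines $t_T^k$ from values already found. For $F=\operatorname{Even}_d$, the solution is $t_T=\theta>0$ for all $T$. By continuity, every step has a positive solution when $F$ is close enough to $\operatorname{Even}_d$. ∎

**From parity to spins.** Call $g:\{-1,1\}^A\to\mathbb R$ *even* if $g(-\sigma)=g(\sigma)$. Write
$$g(\sigma)=\sum_{S\subseteq A}\hat g(S)\sigma^S,\qquad\sigma^S=\prod_{v\in S}\sigma_v.$$
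For even $g$, the function $\hat g$ vanishes on odd sets. Following the approach of [2], call an even $g$ *matchable* if $\hat g$ is realizable by a perfect gadget.

Two facts are needed. First, an even function of two or three spins is matchable if $\hat g\ge0$ and $\hat g(\emptyset)>0$. The gadget is an edge or a triangle on the terminals.

Second, products of matchable functions are matchable. Indeed, the coefficient of $\sigma^S$ in $\prod_ig_i$ is
$$\sum_{S_1\oplus S_2\oplus\cdots=S}\ \prod_i\hat g_i(S_i),$$
where $\oplus$ is symmetric difference. To realize it, place an even parity gadget at each spin. Link it to each factor involving that spin, and leave one terminal free. The total size is linear in the number of spins and the sizes of the gadgets for the factors.

**Lemma 5.** *Let $\mathcal T$ be a tree on $[k]$ and let $K>0$. Every even function sufficiently close to*
$$g_0(\sigma)=\exp\Big(K\sum_{\{i,j\}\in\mathcal T}\sigma_i\sigma_j\Big)$$
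*is matchable, by a gadget of size bounded in terms of $k$.*

*Proof.* First consider a star $g_*=\exp(\sum_{i\ge2}a_i\sigma_1\sigma_i)$ with all $a_i>0$. Up to a constant, $\hat g_*$ is $\operatorname{Even}_k$ with each terminal $i\ge2$ scaled by $\tanh a_i$. By Theorem 5, every even function close to $g_*$ is matchable.

Now turn the tree into a star. Root it at 1, and process the nodes at distance at least 2 from the root in order of distance. When $i$ is reached, its parent $j$ has a coupling $a>0$ to the root. The function
$$\exp\big(\tfrac a2\sigma_1\sigma_j+K\sigma_j\sigma_i-a'\sigma_1\sigma_i\big)$$
has positive coefficients on all four even sets when $a'=0$. It is therefore matchable for some $a'>0$. Factoring it out removes the edge $\{j,i\}$, and leaves couplings $a/2$ on $\{1,j\}$ and $a'$ on $\{1,i\}$.

At the end $g_0=g_*g_1$, where $g_*$ is a star and $g_1$ is positive and matchable. If $g$ is close to $g_0$, then $g/g_1$ is close to $g_*$. So $g=(g/g_1)g_1$ is matchable. ∎

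**Theorem 6.** *Given $k\ge2$, $\Delta\ge1$ and $J_0>0$, there are $\epsilon>0$ and $C$ for which the following holds. Let $G=(V,E)$ have couplings $J_{uv}\ge0$. Let $\mathcal A$ be a family of sets of between 2 and $k$ nodes, with each edge contained in at most $\Delta$ of them. Suppose each $A\in\mathcal A$ has*

- *a spanning tree in $G[A]$ whose couplings are all at least some $J_A\ge J_0$, and*
- *an even function $\Phi_A$ of the spins in $A$ with $|\Phi_A|\le\epsilon J_A$.*

*Then*
$$g(\sigma)=\exp\Big(\sum_{\{u,v\}\in E}J_{uv}\sigma_u\sigma_v+\sum_{A\in\mathcal A}\Phi_A(\sigma)\Big)$$
*is matchable, by a gadget with at most $C(\#V+\#E)$ nodes and edges.*

*Proof.* Give each $A$ a share $K=J_A/\Delta$ of the coupling on every edge of its tree $\mathcal T_A$. The couplings left over are nonnegative, so their factors are matchable. Since $\#\mathcal A\le\Delta\#E$, it suffices to find a gadget of bounded size for
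$$g_A=\exp\Big(K\sum_{\{u,v\}\in\mathcal T_A}\sigma_u\sigma_v+\Phi_A\Big),\qquad|\Phi_A|\le\epsilon\Delta K.$$

Take $\epsilon\Delta\le1/2$. A nonconstant $\sigma$ disagrees across some tree edge, so $g_A(\sigma)\le e^{-K}g_A(1,\dots,1)$. A positive multiple of $\hat g_A$ is then within $2^ke^{-K}$ of the parity function. Hence Theorem 5 applies whenever $K\ge K_1$, where $K_1$ depends only on $k$.

Otherwise $K_0\le K<K_1$, where $K_0=J_0/\Delta$. Factor out the coupling $K-K_0$ from each tree edge. What remains is the tree ferromagnet with coupling $K_0$, multiplied by $e^{\Phi_A}$ with $|\Phi_A|\le\epsilon\Delta K_1$. There are finitely many trees on at most $k$ nodes, so Lemma 5 applies for one sufficiently small $\epsilon$. ∎

No bound on the degrees of $G$ is needed. Nonnegative fields can therefore be included as couplings to one extra spin.

## 7 Canonical paths without a gadget

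A function $F$ is *windable* [9, 15] if there are numbers $W(S,S',\mathcal M)\ge0$ with the following properties. Here $\mathcal M$ ranges over the partitions of $S\oplus S'$ into pairs and at most one singleton.

- $F(S)F(S')=\sum_{\mathcal M}W(S,S',\mathcal M)$.
- $W(S,S',\mathcal M)=W(S\oplus X,S'\oplus X,\mathcal M)$ for every $X\in\mathcal M$.

Realizable functions are windable [15]. They also have the zero-free property shown in the proof of Theorem 3. The next lemma gives a third necessary condition.

Its proof applies the Cauchy–Schwarz inequality to the path decomposition behind the Christoffel–Darboux formulas of [8]. The conclusion is an analogue for matchings of the fact that an Ising field with vanishing fourth cumulants is Gaussian [1, 17].

**Lemma 6.** *Let $F$ come from a perfect gadget with six terminals, and put*
$$U(ijkl)=F(ij)F(kl)+F(ik)F(jl)+F(il)F(jk)-F(\emptyset)F(ijkl).$$
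*Then $U\ge0$, and*
$$\sum_{j=2}^6F(1j)F([6]\setminus\{1,j\})-F(\emptyset)F([6])\ \le\ \sum\sqrt{U(1jkl)\,F(1jmn)\,F(klmn)}.\tag{8}$$
*The last sum is over $j\ne1$ and pairs $\{k,l\}$ disjoint from $\{1,j\}$, with $m,n$ the remaining terminals.*

*Proof.* Let $\mathcal P(ij;kl)$ consist of the pairs of node-disjoint paths of even length that join $\{i,j\}$ to $\{k,l\}$ and avoid the other two terminals. For such a pair $P$, define three numbers:

- $w(P)$ is the product of its edge weights;
- $a(P)$ is the total weight of perfect matchings of the inner nodes outside $P$;
- $b(P)$ is the same total with the other two terminals included.

Superpose a matching counted by $F(ij)$ and one counted by $F(kl)$. Their symmetric difference contains two alternating paths that pair up the four terminals.

If $i$ is joined to $j$, exchange the two matchings along that path. This is a weight preserving bijection onto the pairs counted by $F(\emptyset)F(ijkl)$ in which $i$ is joined to $j$. Otherwise the two paths form some $P\in\mathcal P(ij;kl)$, and the rest of each matching is an arbitrary one counted by $a(P)$.

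Sum over the three ways to split the four terminals into pairs. This shows that $U(ijkl)$ is the sum of the three corresponding quantities $\sum_Pw(P)a(P)^2$. In particular,
$$0\le\sum_{P\in\mathcal P(1j;kl)}w(P)a(P)^2\le U(1jkl).\tag{9}$$

Apply the same argument to $F(1j)F([6]\setminus\{1,j\})$. The pairs in which 1 is joined to $j$, summed over $j$, give $F(\emptyset)F([6])$. So the left side of (8) equals
$$\sum_{j,\{k,l\}}\ \sum_{P\in\mathcal P(1j;kl)}w(P)a(P)b(P).\tag{10}$$

Finally, $P$ together with two matchings counted by $b(P)$ determines a pair counted by $F(1jmn)F(klmn)$. This map is injective, because $P$ is recovered as the alternating paths starting at 1 and $j$. Thus
$$\sum_{P\in\mathcal P(1j;kl)}w(P)b(P)^2\le F(1jmn)F(klmn).\tag{11}$$
Apply Cauchy–Schwarz to the inner sum of (10), and use (9) and (11). ∎

**Theorem 7.** *Let $F$ be the function on five terminals with values $1,1,1,3,3,1$ on sets of size $0,1,\dots,5$. Then $F$ is windable, and $F(z)\ne0$ whenever all $\operatorname{Re}z_i>0$. However, $F$ is not approximately realizable.*

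*Proof.* The function $F^\oplus$ is symmetric in six terminals, with values $1,1,3,1$ on sets of size $0,2,4,6$.

*No gadget.* If $F$ were approximately realizable, then $F^\oplus$ would satisfy (8), by Lemma 3, homogeneity and continuity. But $U\equiv0$ for $F^\oplus$, while the left side of (8) is $5\cdot3-1=14$.

*Zeros.* Setting all variables of $F^\oplus(z)$ equal to $z$ gives $1+15u+45u^2+u^3$, where $u=z^2$. This cubic is positive at $0$ and $-1$, and negative at $-1/5$ and near $-\infty$. So its three zeros are negative, and all zeros in $z$ are imaginary.

By the Grace–Walsh–Szegő theorem, a symmetric multiaffine polynomial that is nonzero on the diagonal of a product of equal half planes is nonzero on the whole product. Setting $z_6=1$ gives the claim for $F$.

*Windability.* It suffices to define $W$ for $F^\oplus$ on even sets $S,S'$ and pairings of $D=S\oplus S'$. Deleting terminal 6 from its pair then gives the numbers required for $F$.

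Let $c=\#(S\cap S')$. Suppose that $\#D\le2$, or that $\#D=4$ and $c=1$. Then exchanging a pair does not change $F^\oplus(S)F^\oplus(S')$, so divide this product equally among the pairings.

In the other cases, let $W=A$ if every pair lies wholly in $S$ or wholly in $S'$, and let $W=A'$ otherwise. Exchanging a pair preserves this distinction. The table gives $A$ and $A'$ and checks the sums.

| $(\#D,c)$ | $A$ | $A'$ | product if $D\subseteq S$ or $D\subseteq S'$ | product otherwise |
|---|---|---|---|---|
| $(4,0)$ | $1$ | $0$ | $3=3A$ | $1=A+2A'$ |
| $(4,2)$ | $1/3$ | $13/3$ | $1=3A$ | $9=A+2A'$ |
| $(6,0)$ | $1/15$ | $7/30$ | $1=15A$ | $3=3A+12A'$ |

This covers all cases. ∎

McQuillan's equivalence thus holds for three inputs and fails for five. The case of four inputs with node weights allowed is not settled here.

## 8 Consequences of the reductions

**Approximating ferromagnets.** Theorem 4 lets the original matchings algorithm handle a general Lee–Yang law. No approximation of the law by Ising spins is required.

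**Theorem 8.** *Fix a single-spin law with the Lee–Yang property. Assume the $\alpha_j\le\Lambda$ can be listed to relative error $\eta$ in time polynomial in $\Lambda$ and $1/\eta$. Then, on any graph with nonnegative rational couplings and fields, a randomized algorithm approximates $Z$ to relative error $\eta$ in time polynomial in the input size, $B$ and $1/\eta$.*

*Proof.* By (6), $\partial\log Z/\partial h_v=\langle s_v\rangle$ is polynomially bounded. So for an inverse polynomial $\delta$, replacing each $h_v$ by $\max(h_v,\delta)$ changes $\log Z$ by at most $\eta$.

Build $G_\Lambda$ from Theorem 4 and scale its node weights to 1. Its edge weights are then at most $\max(B,\Lambda^2)/\delta^2$, so Theorem 2(a) applies. Every term of $Z_\Lambda$ is nonnegative and has polynomially many factors, so inverse polynomial relative accuracy in the $\alpha_j$ is enough. Rescaling $\eta$ completes the proof. ∎

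**Correlations in perturbed Ising models.** Theorem 6 encodes all the correlations, as well as the partition function.

**Corollary 2.** *Under the hypotheses of Theorem 6:*

*(a) $\sum_\sigma g(\sigma)e^{\sum_vh_v\sigma_v}\ne0$ whenever all $\operatorname{Re}h_v>0$.*

*(b) In zero field, $\langle\sigma^S\rangle\ge0$ for all $S$. For distinct $i,j,k,l$, the Lebowitz inequality holds:*
$$\langle\sigma_i\sigma_j\sigma_k\sigma_l\rangle\le\langle\sigma_i\sigma_j\rangle\langle\sigma_k\sigma_l\rangle+\langle\sigma_i\sigma_k\rangle\langle\sigma_j\sigma_l\rangle+\langle\sigma_i\sigma_l\rangle\langle\sigma_j\sigma_k\rangle.$$

*(c) For fixed $k,\Delta,J_0$ and rational interactions, there is an fpras for the zero field correlation $\langle\sigma^S\rangle$, with $S$ part of the input.*

*Proof.* The sum in (a) equals
$$2^{\#V}\prod_v\cosh h_v\ \sum_S\hat g(S)\prod_{v\in S}\tanh h_v.$$
Here $\cosh h_v\ne0$, $\operatorname{Re}\tanh h_v>0$ and $\hat g(\emptyset)>0$. So the zero-free property of gadgets gives (a).

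For (b), use $\langle\sigma^S\rangle=\hat g(S)/\hat g(\emptyset)$ and the inequality $U\ge0$. Its proof involves only four terminals.

For (c), both terms of this ratio are, up to the same constant, weighted counts of perfect matchings. The edge weights are fixed constants, values of $\tanh$, or solutions of (7) multiplied by constants. After shrinking $\delta_d$, those solutions are smooth and bounded away from 0. So all weights can be computed to inverse polynomial relative accuracy, and Theorem 2(b) applies. ∎

Statements like (a) can also be reached by contraction methods [20]. Part (c) gives relative error even for exponentially small correlations. Goldberg and Jerrum [6] obtained this for pairs of spins in unperturbed ferromagnets.

**Two thresholds.** For $b$-matchings, $f_k=1$ when $k\le b$ and $f_k=0$ otherwise, so $\phi$ is a partial sum of $e^z$. The Routh–Hurwitz test places its zeros in the left half plane for $b\le4$. For $b=5$ it has zeros near $0.24\pm3.13i$. The Gauss–Lucas theorem then gives zeros in the right half plane for every $b\ge5$.

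By Theorem 3, $b$-matchings have gadgets for all degrees exactly when $b\le4$. Their node functions are known to be windable for $b\le7$ [9].

Similarly, the three-state law proportional to $\delta_{-1}+a\delta_0+\delta_1$, with $a\ge0$, has $\phi$ proportional to $a+2\cosh z$. Its zero field subgraphs world has gadgets for all degrees exactly when $a\le2$.

## References

1. M. Aizenman. Geometric analysis of $\varphi^4$ fields and Ising models. *Comm. Math. Phys.* 86, 1982.
2. A. Bulatov, L. A. Goldberg, M. Jerrum, D. Richerby and S. Živný. Functional clones and expressibility of partition functions. arXiv:1609.07377.
3. J.-Y. Cai and T. Liu. Counting perfect matchings and the eight-vertex model. arXiv:1904.10493.
4. Z. Chen, K. Liu and E. Vigoda. Spectral independence via stability and applications to Holant-type problems. arXiv:2106.03366.
5. M. E. Fisher. On the dimer solution of planar Ising models. *J. Math. Phys.* 7, 1966.
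6. L. A. Goldberg and M. Jerrum. Approximating pairwise correlations in the Ising model. arXiv:1810.05830.
7. H. Guo, C. Liao, P. Lu and C. Zhang. Zeros of Holant problems: locations and algorithms. *Proc. SODA*, 2019.
8. O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
9. L. Huang, P. Lu and C. Zhang. Canonical paths for MCMC: from art to science. *Proc. SODA*, 2016.
10. M. L. Huber and J. Law. Reducing the Ising model to matchings. arXiv preprint, 2009.
11. M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.
12. M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.
13. E. H. Lieb and A. D. Sokal. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* 80, 1981.
14. C. Liu and B. Meng. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803.
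15. C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880.
16. C. M. Newman. Zeros of the partition function for generalized Ising systems. *Comm. Pure Appl. Math.* 27, 1974.
17. C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* 41, 1975.
18. OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.
19. G. Pólya and I. Schur. Über zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen. *J. Reine Angew. Math.* 144, 1914.
20. D. Ruelle. Characterization of Lee–Yang polynomials. *Ann. of Math.* 171, 2010.
21. B. Simon and R. B. Griffiths. The $(\varphi^4)_2$ field theory as a classical Ising model. *Comm. Math. Phys.* 33, 1973.
22. D. G. Wagner. Weighted enumeration of spanning subgraphs with degree constraints. *J. Combin. Theory Ser. B* 99, 2009.
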